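# A short proof of the bound for learning from different domains

Claude

*Autonomous unpublished manuscript*

**Abstract** A learner with many labeled examples from a source domain and few from a target domain can minimize a weighted average of its two training errors. The main theorem of Ben-David et al. (2010) bounds the target error of the resulting classifier. Its proof rests on two uniform convergence arguments, one for the labeled data and one for the unlabeled data that measure the divergence between the domains. We ask whether both are needed, and how little machinery suffices.

The argument for the unlabeled data can be removed, since it is enough to follow one hypothesis chosen before sampling. For the labeled data, a coupling reduces symmetrization to one application of Jensen's inequality. The resulting proof takes about a page and quotes no result from learning theory. It gives the full theorem, with the labeled-sample term at least halved and with no VC dimension in the unlabeled-sample term.

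**Keywords** Domain adaptation · Learning theory · Symmetrization · VC dimension

## 1 Introduction

Classifiers are often used on a population other than the one that supplied most of their training data. A small clinic, for instance, may have a few labeled records of its own and many from a large hospital. Its own records are representative but scarce, so it must decide how much weight to give each collection.

Ben-David et al. (2010) quantified this trade-off. Their learner has $m$ labeled examples, a fraction $\beta$ of them from the target. It puts weight $\alpha$ on the target training error and $1-\alpha$ on the source training error, and returns a minimizer $\hat h$ from a class $\mathcal H$ of VC dimension $d$. Their main result (Theorem 3 there) states that, with probability at least $1-\delta$,

$$
\begin{aligned}
\epsilon_T(\hat h)\le{}& \epsilon_T(h_T^*)+4\sqrt{\frac{\alpha^2}{\beta}+\frac{(1-\alpha)^2}{1-\beta}}\sqrt{\frac{2d\log(2(m+1))+2\log(8/\delta)}{m}}\\
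&+2(1-\alpha)\left(\frac12\hat d_{\mathcal H\Delta\mathcal H}(\mathcal U_S,\mathcal U_T)+4\sqrt{\frac{2d\log(2m')+\log(8/\delta)}{m'}}+\lambda\right).
\end{aligned}\tag{1}
$$

Here $\epsilon_T$ is the target error, $h_T^*$ minimizes it, and $\lambda$ is the least total error of a hypothesis on the two domains. The divergence $\hat d_{\mathcal H\Delta\mathcal H}$ is computed from $m'$ unlabeled points per domain.

We simplify the proof of (1) by answering two questions. First, must the empirical divergence be shown to converge? It need not. Its only role is to bound from above the largest gap between source and target error. That gap is not random, so one fixed hypothesis nearly attains it, and only one sample average has to be controlled.

Second, how directly can the labeled sample be handled? We toss a coin for each example and redraw the example on heads. The new sample is independent of the coins, and this gives a weighted deviation inequality in one line of estimates. Applied to a single function, the same inequality handles the unlabeled data.

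Section 2 reviews earlier work and Sect. 3 fixes the model. Section 4 proves the deviation inequality and bounds the gap between the domains. Section 5 proves (1) and compares the proof with its predecessors. Section 6 treats several sources, and Sect. 7 concludes.

## 2 Related work

A first version of (1) appeared in Blitzer et al. (2007). The proof of Ben-David et al. (2010) takes the convergence of the empirical divergence from Kifer et al. (2004). For the labeled sample it proves a weighted Hoeffding bound for a fixed hypothesis, and refers to Anthony and Bartlett (1999) for the passage to the whole class. This outline is still in use (Yao et al. 2026). We keep its use of the triangle inequality through the best joint hypothesis.

Another line of work uses Rademacher complexity. Mansour et al. (2009) estimate a divergence in this way, and Konstantinov and Lampert (2019) and Awasthi et al. (2023) bound weighted errors. Kuroki et al. (2019) and Zhang et al. (2019) fix one of the two hypotheses in the divergence, but still pay for uniform convergence over the other. Redko et al. (2020) survey the area.

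That a one-sided bound on an optimal value needs concentration only at one fixed optimizer is familiar in stochastic programming; see inequality (5) of Guigues et al. (2016). We apply this idea to the gap between domains. We know of no earlier proof of (1) that does so.

Finally, the statement of our Lemma 1 is of a standard kind. Symmetrization goes back to Vapnik and Chervonenkis (1971). Carrying it out inside a convex function is classical (van der Vaart and Wellner 1996, Sect. 2.3), and Panchenko (2003) and Portier (2026) derive tail bounds that way. Bounding a maximum of exponentials by their sum is the device behind the finite class lemma of Massart (2000). Our coupling condenses the usual exchange of points between two samples by keeping only one of the exchanged samples. We have not seen the argument in this form, though it may be folklore. Lemma 2 and its proof are known, and are included for completeness.

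## 3 The model of domain adaptation

We use the setting and notation of Ben-David et al. (2010). The *source* and *target* domains have distributions $\mathcal D_S,\mathcal D_T$ on a set $\mathcal X$ and labeling functions $f_S,f_T:\mathcal X\to[0,1]$. The class $\mathcal H$ consists of *hypotheses* $h:\mathcal X\to\{0,1\}$. Writing $\mathrm E_S$ and $\mathrm E_T$ for expectation under the two distributions, the *errors* of $h$ are

$$\epsilon_S(h)=\mathrm E_S|h-f_S|,\qquad \epsilon_T(h)=\mathrm E_T|h-f_T|.$$

A labeled example from a domain $(\mathcal D,f)$ is a pair $(x,y)$ with $x\sim\mathcal D$, where $y$ is either $f(x)$ or a random bit with mean $f(x)$. In both cases the mean of $|h(x)-y|$ is the error of $h$. Its sample averages are the *empirical errors* $\hat\epsilon_S(h)$ and $\hat\epsilon_T(h)$.

**Definition 1** Let $h_T^*$ minimize $\epsilon_T$ over $\mathcal H$, let $h^*$ minimize $\epsilon_S+\epsilon_T$ over $\mathcal H$, and put $\lambda=\epsilon_S(h^*)+\epsilon_T(h^*)$.

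**Definition 2** Let $\mathcal H\Delta\mathcal H=\{|h-h'|:h,h'\in\mathcal H\}$. For independent i.i.d. samples $\mathcal U_S=(u_1,\dots,u_{m'})$ from $\mathcal D_S$ and $\mathcal U_T=(u'_1,\dots,u'_{m'})$ from $\mathcal D_T$, the *empirical divergence* is

$$\hat d_{\mathcal H\Delta\mathcal H}(\mathcal U_S,\mathcal U_T)=2\max_{g\in\mathcal H\Delta\mathcal H}\left|\frac1{m'}\sum_{i=1}^{m'}\bigl(g(u_i')-g(u_i)\bigr)\right|.$$

Throughout, $\delta\in(0,1)$ and logarithms are natural. As in the original, the named minimizers are taken to exist and the suprema to be measurable.

## 4 A bound on the gap between source and target error

We first prove the one probabilistic estimate that the paper needs, and then apply it to the unlabeled data.

### 4.1 A deviation inequality by resampling

**Lemma 1** *Let $Z_1,\dots,Z_n$ be independent random elements of a space $\mathcal Z$, and let $w_1,\dots,w_n$ be fixed weights with $v=\sum_i w_i^2>0$. Let $\Phi$ be a class of functions $\mathcal Z\to[-1,1]$ that produces at most $K$ vectors $(\phi(z_1),\dots,\phi(z_n))$ on any $n$ points. With probability at least $1-\delta$,*

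$$F:=\sup_{\phi\in\Phi}\sum_{i=1}^n w_i\bigl(\mathrm E\phi(Z_i)-\phi(Z_i)\bigr)\le\sqrt{8v\log(K/\delta)}.$$

*Proof* Independently of $Z=(Z_1,\dots,Z_n)$, toss independent fair signs $\sigma_1,\dots,\sigma_n$. If $\sigma_i=-1$, let $Y_i=Z_i$. If $\sigma_i=+1$, let $Y_i$ be a fresh independent copy of $Z_i$. Whatever the signs are, $Y$ has the distribution of $Z$, so $Y$ is independent of $\sigma$. Averaging over the two values of $\sigma_i$ gives

$$\mathrm E\phi(Z_i)-\phi(Z_i)=2\,\mathrm E[\sigma_i\phi(Y_i)\mid Z].$$

Hence, for $t>0$,

$$\mathrm E\,e^{tF}\ \le\ \mathrm E\max_{\phi\in\Phi}\exp\Bigl(2t\sum_i w_i\sigma_i\phi(Y_i)\Bigr)\ \le\ K\prod_i\cosh(2tw_i)\ \le\ Ke^{2t^2v}.$$

The first step is Jensen's inequality given $Z$. For the second, fix $Y$ and bound the maximum by the sum over the at most $K$ vectors $a=(\phi(Y_i))_i\in[-1,1]^n$; the term for $a$ has mean $\prod_i\cosh(2tw_ia_i)$ over the signs. The third is $\cosh x\le e^{x^2/2}$.

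For $r>0$, Markov's inequality with $t=r/(4v)$ now gives $\Pr[F>r]\le Ke^{-r^2/(8v)}$. Take $r=\sqrt{8v\log(K/\delta)}$. □

### 4.2 Bounding the gap using a single hypothesis

The next bound uses Lemma 1 only with $K=1$, so it needs no assumption on the complexity of $\mathcal H$.

**Theorem 1** *With probability at least $1-\delta$ over $\mathcal U_S$ and $\mathcal U_T$,*

$$\Gamma:=\sup_{h\in\mathcal H}|\epsilon_T(h)-\epsilon_S(h)|\le\frac12\hat d_{\mathcal H\Delta\mathcal H}(\mathcal U_S,\mathcal U_T)+4\sqrt{\frac{\log(1/\delta)}{m'}}+\lambda.$$

*Proof* Put $\rho=\sqrt{\log(1/\delta)/m'}$. Before sampling, fix $h_0\in\mathcal H$ with $|\epsilon_T(h_0)-\epsilon_S(h_0)|\ge\Gamma-\rho$, and let $g=|h_0-h^*|\in\mathcal H\Delta\mathcal H$. For $f=f_S$ and $f=f_T$ we have $\bigl||h_0-f|-g\bigr|\le|h^*-f|$ pointwise. Taking expectations in the respective domains gives

$$\Gamma\le\rho+\lambda+|\mathrm E_Tg-\mathrm E_Sg|.$$

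Choose $s\in\{-1,1\}$ with $s(\mathrm E_Tg-\mathrm E_Sg)\ge0$. Apply Lemma 1 to the pairs $Z_i=(u_i,u_i')$, with weights $1/m'$ and the single function $\phi(u,u')=s\,(g(u')-g(u))$. With probability at least $1-\delta$,

$$|\mathrm E_Tg-\mathrm E_Sg|\le\frac1{m'}\sum_i\phi(Z_i)+\sqrt8\,\rho\le\frac12\hat d_{\mathcal H\Delta\mathcal H}(\mathcal U_S,\mathcal U_T)+3\rho.\qquad\square$$

This already implies Theorem 2 of Ben-David et al. (2010). It does not say that the empirical divergence is close to its population value: for a rich class it can be large even when $\mathcal D_S=\mathcal D_T$. An overestimate cannot make the bound false, however, which is why uniform convergence is unnecessary here.

## 5 A learning bound for weighted source and target data

The learner receives $m$ independent labeled examples. Of these, $\beta m$ come from the target domain and $(1-\beta)m$ from the source domain, where $0<\beta<1$.[^1] For a fixed $\alpha\in[0,1]$, let

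$$\hat\epsilon_\alpha=\alpha\hat\epsilon_T+(1-\alpha)\hat\epsilon_S,\qquad\epsilon_\alpha=\alpha\epsilon_T+(1-\alpha)\epsilon_S.$$

To apply Lemma 1 we must count labelings. Recall that the VC dimension of $\mathcal H$ is the largest size of a set on which $\mathcal H$ realizes every binary labeling.

**Lemma 2** (Vapnik and Chervonenkis 1971; Sauer 1972; Shelah 1972) *A class of VC dimension $d$ realizes at most $(m+1)^d$ labelings of any $m$ points.*

*Proof* See Appendix. □

**Theorem 2** *Let $\mathcal H$ have VC dimension $d$, and let $\hat h$ minimize $\hat\epsilon_\alpha$ over $\mathcal H$. With probability at least $1-\delta$ over the labeled and unlabeled samples,*

$$
\begin{aligned}
\epsilon_T(\hat h)\le{}& \epsilon_T(h_T^*)+2\sqrt{\frac{\alpha^2}{\beta}+\frac{(1-\alpha)^2}{1-\beta}}\sqrt{\frac{2d\log(m+1)+2\log(2/\delta)}{m}}\\
&+2(1-\alpha)\left(\frac12\hat d_{\mathcal H\Delta\mathcal H}(\mathcal U_S,\mathcal U_T)+4\sqrt{\frac{\log(2/\delta)}{m'}}+\lambda\right).
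\end{aligned}\tag{2}
$$

*Proof* Let $Z_1,\dots,Z_m$ be the labeled examples. Give weight $\alpha/(\beta m)$ to each target example and $(1-\alpha)/((1-\beta)m)$ to each source example, so that

$$v=\frac1m\left(\frac{\alpha^2}{\beta}+\frac{(1-\alpha)^2}{1-\beta}\right).$$

Apply Lemma 1 to the functions $\phi_h(x,y)=|h(x)-y|-|h_T^*(x)-y|$, $h\in\mathcal H$, taking $K=(m+1)^d$ by Lemma 2. The sum $\sum_iw_i\phi_h(Z_i)$ equals $\hat\epsilon_\alpha(h)-\hat\epsilon_\alpha(h_T^*)$. For fixed $h$ its mean is $\epsilon_\alpha(h)-\epsilon_\alpha(h_T^*)$, and at $h=\hat h$ it is at most $0$. So with probability at least $1-\delta/2$,

$$\epsilon_\alpha(\hat h)-\epsilon_\alpha(h_T^*)\le\sqrt{8v\bigl(d\log(m+1)+\log(2/\delta)\bigr)}.\tag{3}$$

Since $\epsilon_T-\epsilon_\alpha=(1-\alpha)(\epsilon_T-\epsilon_S)$, replacing $\epsilon_\alpha$ by $\epsilon_T$ on the left costs at most $2(1-\alpha)\Gamma$. Theorem 1 with $\delta/2$ in place of $\delta$ and a union bound give (2). □

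Each term of (2) is at most the corresponding term of (1), so **(1) is proved**. The same is true of the version in the appendix of Ben-David et al. (2010), which has $\log(4/\delta)$ in the last square root.

### 5.1 Discussion

The table compares the ingredients of three proofs, counting those that are normally cited. The middle column describes the proof one would assemble from the Rademacher bounds of Sect. 2 with their standard derivations. All three also use Lemma 2 and the triangle inequality.

| Step | Original proof | Rademacher route | This proof |
|---|---|---|---|
| Unlabeled data | Uniform convergence over $\mathcal H\Delta\mathcal H$ | Uniform convergence over $\mathcal H\Delta\mathcal H$ | One fixed function |
| Complexity of $\mathcal H\Delta\mathcal H$ | VC dimension bound | Rademacher or growth bound | Not needed |
| Symmetrization | Second sample, then exchange of points | Second sample, exchange of points, splitting of the supremum | One conditional expectation |
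| Concentration | Hoeffding's inequality | McDiarmid's inequality and Massart's lemma | The one display of estimates in Lemma 1 |

The remaining uniform estimate is of the kind already needed for a single domain. At $\alpha=1$, inequality (1) is the classical VC bound for empirical risk minimization, so every proof of (1) must establish that bound. Our argument adds to it only the weights and the few lines of Theorem 1.

Removing the complexity of $\mathcal H\Delta\mathcal H$ also removes an incorrect step. The original proof uses the claim that this class has VC dimension at most $2d$. For a counterexample, let $\mathcal X$ be the vertices of a 5-cycle. Let $\mathcal H$ consist of the indicators of $\emptyset$, $\mathcal X$, the five vertices and the five edges. An edge is shattered, while a shattered triple would have to be a triangle, so $d=2$. Yet every subset of $\mathcal X$ is a symmetric difference of two members:

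- sets of size at most two come from $\emptyset$ and the vertices;
- every triple is an edge together with a vertex;
- sets of size four or five come from $\mathcal X$ and a vertex or $\emptyset$.

Thus $\mathcal H\Delta\mathcal H$ has VC dimension $5>2d$. The slip is minor, since one can instead bound the number of labelings by the square of that for $\mathcal H$ (see Dvir and Moran 2018). In our proof the question does not arise.

## 6 Learning from several sources

Lemma 1 allows each example its own distribution, so it also covers $N$ sources $(\mathcal D_j,f_j)$ with errors $\epsilon_j$. Suppose source $j$ supplies $\beta_jm\ge1$ of the $m$ independent examples. Fix weights $\alpha_j\ge0$ with sum $1$, and let $\epsilon_{\boldsymbol\alpha}$, $\hat\epsilon_{\boldsymbol\alpha}$ and $\mathcal D_{\boldsymbol\alpha}$ be the weighted averages of the errors, empirical errors and distributions. Put

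$$\lambda_j=\min_{h\in\mathcal H}\bigl(\epsilon_T(h)+\epsilon_j(h)\bigr),\qquad\gamma_{\boldsymbol\alpha}=\min_{h\in\mathcal H}\bigl(\epsilon_T(h)+\epsilon_{\boldsymbol\alpha}(h)\bigr),$$

and let $d_{\mathcal H\Delta\mathcal H}(\mathcal D,\mathcal D')=2\sup_{g\in\mathcal H\Delta\mathcal H}|\mathrm E_{\mathcal D}g-\mathrm E_{\mathcal D'}g|$.

**Theorem 3** *Let $\mathcal H$ have VC dimension $d$, and let $\hat h$ minimize $\hat\epsilon_{\boldsymbol\alpha}$ over $\mathcal H$. With probability at least $1-\delta$,*

$$
\begin{aligned}
\epsilon_T(\hat h)\le{}&\epsilon_T(h_T^*)+4\sqrt{\Bigl(\sum_j\frac{\alpha_j^2}{\beta_j}\Bigr)\frac{d\log(m+1)+\log(1/\delta)}{2m}}\\
&+\min\Bigl\{2\gamma_{\boldsymbol\alpha}+d_{\mathcal H\Delta\mathcal H}(\mathcal D_{\boldsymbol\alpha},\mathcal D_T),\ \sum_j\alpha_j\bigl(2\lambda_j+d_{\mathcal H\Delta\mathcal H}(\mathcal D_j,\mathcal D_T)\bigr)\Bigr\}.
\end{aligned}\tag{4}
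$$

*Proof* See Appendix. □

Ben-David et al. (2010) print each of their two multiple-source theorems twice, with different constants. Inequality (4) implies the versions with leading factor 4, namely Theorem 4 in their appendix and Theorem 5 in their Sect. 8.3. We make no claim about the versions with leading factor 2.

## 7 Conclusion

The main bound for learning from different domains follows from one elementary deviation inequality, applied once to the hypothesis class and once to a single function. The unlabeled data need no uniform convergence, and the bound improves when that step is dropped.

The single-function argument should apply to other adaptation bounds whose divergence is a supremum of differences of bounded expectations. It does not address how to compute the empirical divergence, or how to control $\lambda$ with few target labels.

## Appendix: Proofs

**Lemma 2** *A class of VC dimension $d$ realizes at most $(m+1)^d$ labelings of any $m$ points.*

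*Proof* We give the dimension argument of Smolensky (1997); linear-algebra proofs go back to Frankl and Pach (1983). Let $A\subseteq\{0,1\}^m$ be the set of realized labelings. The monomials $a_I=\prod_{i\in I}a_i$, for $I\subseteq\{1,\dots,m\}$, span the real functions on $A$. If $|I|>d$, some pattern $b\in\{0,1\}^I$ is not realized, so $\prod_{i\in I}(a_i+b_i-1)=0$ for every $a\in A$. Expanding this product expresses $a_I$ on $A$ through monomials of lower degree. Hence the monomials with $|I|\le d$ span a space of dimension $|A|$, and there are at most $(m+1)^d$ of them. □

**Theorem 3** *In the setting of Sect. 6, inequality (4) holds with probability at least $1-\delta$.*

*Proof* Give weight $\alpha_j/(\beta_jm)$ to each example from source $j$, so that $v=\frac1m\sum_j\alpha_j^2/\beta_j$. The argument for (3), with $\delta$ in place of $\delta/2$, bounds $\epsilon_{\boldsymbol\alpha}(\hat h)-\epsilon_{\boldsymbol\alpha}(h_T^*)$ by the square-root term of (4). It remains to bound $2|\epsilon_T(h)-\epsilon_{\boldsymbol\alpha}(h)|$, for every $h\in\mathcal H$, by each entry of the minimum.

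Let $h'\in\mathcal H$ and $g=|h-h'|$. The pointwise triangle inequality gives $|\epsilon_j(h)-\mathrm E_{\mathcal D_j}g|\le\epsilon_j(h')$ for each source, and likewise for the target. Averaging over the sources, we obtain

$$|\epsilon_T(h)-\epsilon_{\boldsymbol\alpha}(h)|\le\epsilon_T(h')+\epsilon_{\boldsymbol\alpha}(h')+\tfrac12d_{\mathcal H\Delta\mathcal H}(\mathcal D_{\boldsymbol\alpha},\mathcal D_T).$$

Minimizing over $h'$ gives the first entry. The same argument with all weight on source $j$ gives $|\epsilon_T(h)-\epsilon_j(h)|\le\lambda_j+\frac12d_{\mathcal H\Delta\mathcal H}(\mathcal D_j,\mathcal D_T)$. Averaging these inequalities with weights $\alpha_j$ gives the second entry. □

[^1]: Each example is labeled by its own domain's function. The original statement lists $f_S$ and $f_T$ in the opposite order, but the proof of Lemma 5 there shows that this is the intended reading.
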